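\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\DA}{D^{\rm A}_{\alpha,z}}
\newcommand{\Pt}{\Phi^{\rm test}_w}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title[Exact Conversion of Pairs of Quantum Channels]{Amortized $\alpha$-$z$ Relative Entropies Determine the Exact Conversion Rate from Non-Parallel to Regular Pairs of Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal rate at which one pair of finite-dimensional quantum channels can simulate another, sequentially and with zero error, under two assumptions. The input pair is non-parallel: on some input, its two outputs have trivially intersecting supports. The output pair is regular, a class containing all channels of full Kraus rank and all states. The rate is the infimum of the ratio of the amortized $\alpha$-$z$ relative entropies over $0<\alpha<1$ and $z\geq\max\{\alpha,1-\alpha\}$. Regularity cannot be omitted, but it is not needed if the output pair may be perturbed by an arbitrarily small amount. Alternatively, the assumption on the input pair can be traded for a sublinear supply of pure states. For all pairs of channels, we also show that a Schatten norm minimization on $k$ copies approximates each of these amortized relative entropies within $O(\log k/k)$. The proofs use a pair of pure states as a catalyst, together with a protocol that adjusts $\alpha$ and $z$ as it runs.
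\end{abstract}

\maketitle

\section{Introduction}

Suppose that a device implements one of two known quantum channels $\cN_0,\cN_1$, and that we are not told which. Following \cite{WW}, we call the pair $\cN=(\cN_0,\cN_1)$ a \emph{box} and one use of the device a \emph{call}. We ask how many calls to one box are needed to imitate another box $\cM=(\cM_0,\cM_1)$. All Hilbert spaces are finite-dimensional.

We write $\cN^{(n)}\succeq\cM^{(m)}$ if there is a quantum circuit, independent of $\theta\in\{0,1\}$, with the following behaviour. It receives $m$ inputs one after another and returns each output before it receives the next input. Along the way it makes $n$ calls to $\cN$. If the device is $\cN_\theta$, the circuit acts exactly as $m$ independent uses of $\cM_\theta$. Such a \emph{simulator} can be substituted for $\cM$ in any protocol, adaptive or not. The \emph{optimal conversion rate} is
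\begin{equation}
r(\cN\to\cM):=\sup\big\{r\geq0:\ \cN^{(n)}\succeq\cM^{(\lfloor rn\rfloor)}\text{ for all large }n\big\}.
\end{equation}
A pair of states is a box with a one-dimensional input. For such boxes, $\succeq$ is the usual majorization of tensor powers.

Verhagen, Tomamichel and Haapasalo \cite{VTH} determined this rate for pairs of flat states, and more generally for classical-quantum states with pure components, under conditions on the input pair. Their answer uses the $\alpha$-$z$ relative entropies \cite{JOPP,AD}
\begin{equation}
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big]
\end{equation}
with parameters in
\begin{equation}
R:=\big\{(\alpha,z):\ 0<\alpha<1,\ z\geq\max\{\alpha,1-\alpha\}\big\}.
\end{equation}
Our aim is to show that the same family governs the conversion of channels. The appropriate extension to boxes is the \emph{amortized} relative entropy \cite{WBHK},
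\begin{equation}
\DA(\cN):=\sup_{\rho,\sigma}\Big[D_{\alpha,z}\big(({\rm id}\otimes\cN_0)(\rho)\,\big\|\,({\rm id}\otimes\cN_1)(\sigma)\big)-D_{\alpha,z}(\rho\|\sigma)\Big].
\end{equation}
The supremum runs over non-orthogonal states of the input and a reference system of any finite dimension.

We use two properties of boxes. A box is \emph{non-parallel} if some input state, possibly entangled with a reference, produces two outputs whose supports intersect only in $\{0\}$. This is the disjointness of \cite{DFY}. It holds, for example, when the spans of the Kraus operators of the two channels intersect trivially.

Next, for a channel with minimal Stinespring isometry $V:A\to B\otimes E$, consider the map $\Lambda(L)=V^*(1\otimes L)V$ from operators on $E$ to operators on $A$. We call the channel \emph{regular} if
\begin{equation}\label{eq:regular}
\Lambda\circ\cR\circ\Lambda=\Lambda\quad\text{for some completely positive map }\cR,
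\end{equation}
and a box regular if both its channels are. Every channel of full Kraus rank is regular, so regularity holds on an open dense set. State preparations and isometries are regular too, as is every channel that replaces its input by a fixed state with positive probability (Lemma \ref{lem:regular}).

\begin{theorem}\label{thm:rate}
Let $\cN$ be a non-parallel box and $\cM$ a regular box. Then
\begin{equation}\label{eq:rate}
r(\cN\to\cM)=\inf_{(\alpha,z)\in R}\frac{\DA(\cN)}{\DA(\cM)},
\end{equation}
where a ratio with infinite numerator or zero denominator is read as $\infty$. The rate is the same if the simulator receives all its inputs at once and only has to implement $\cM_\theta^{\otimes m}$.
\end{theorem}

We complement this with a version for arbitrary output boxes that allows a small perturbation (Theorem \ref{thm:asymptotic}), and a version for arbitrary input boxes that allows sublinear assistance (Theorem \ref{thm:assisted}). Although $\DA$ is defined by an optimization in unbounded dimension, we show that convex programs approximate it with a guaranteed error (Theorem \ref{thm:formula}).

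For pairs of probability distributions, large-sample majorization was characterized in \cite{MPST}, and commuting input pairs with quantum output pairs are studied in \cite{Rub}. Specialized to states, Theorem \ref{thm:rate} extends \cite[Theorem 5]{VTH} to all non-parallel mixed inputs and all outputs, without the orthogonal component required there. Already for states, no open part of $R$ is redundant \cite[Theorem 4]{VTH}.

For channels, Gour \cite{Gour} characterized single-shot conversion. Wang and Wilde \cite{WW} formulated the asymptotic problem. They found rates of conversion to and from a standard pair of states and, allowing a vanishing error, between boxes of special form. We know of no earlier formula for the exact rate between general quantum channels. For the Umegaki relative entropy and the sandwiched relative entropies with $\alpha>1$, amortization agrees with regularization \cite{FFRS,FF}. For $\alpha<1$ it does not, as the advantage of adaptive discrimination shows \cite{SHW}. Theorem \ref{thm:formula} provides a replacement in this range.

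Our method starts from an idea of Duan, Feng and Ying \cite{DFY}: two nearly orthogonal pure states can be re-encoded so that the cross term of their marginals is proportional to any operator of unit trace. With such a pair as a catalyst, the two diagonal blocks and the off-diagonal block of the simulator's Gram matrix can be designed separately. They interact only at the end, when the catalyst must be returned. For a fixed $(\alpha,z)$, we approximate both boxes by flat components, with polynomial losses. We then choose $(\alpha,z)$ afresh in each round by a version of Blackwell's approachability argument \cite{Bla}.

Gram matrices were used for state conversion in \cite{Uhl,CJW}, and together with catalysts in query complexity in \cite{BY}. Simulating a channel from program states is a standard tool in metrology \cite{KD}. The duality argument in Section \ref{sec:output} is that of quantum strategies and combs \cite{GW,CDP}. Bounding a regularized quantity by a measured one, as in Section \ref{sec:formula}, follows \cite{FFF}.

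Section \ref{sec:results} states the remaining results and Section \ref{sec:bg} collects known tools. Section \ref{sec:analysis} analyzes a single box at fixed $(\alpha,z)$. In Section \ref{sec:proofs} we build the simulator and derive the conversion theorems.

\section{The Main Results}\label{sec:results}

Our first variant has no assumption on the output box. As in the asymptotic setting of \cite{VTH}, we perturb a single copy of the target and then simulate many copies exactly.

\begin{theorem}\label{thm:asymptotic}
Let $\cN$ be a non-parallel box and $\cM$ any box. The following are equivalent:
\begin{enumerate}[(i)]
\item $\DA(\cN)\geq\DA(\cM)$ for all $(\alpha,z)\in R$.
\item For every $\varepsilon>0$ there is a box $\cM^\varepsilon$ on the same spaces as $\cM$, with $\frac12\|\cM^\varepsilon_\theta-\cM_\theta\|_\diamond\leq\varepsilon$ for $\theta=0,1$, such that $\cN^{(n)}\succeq(\cM^\varepsilon)^{(n)}$ for all large $n$.
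\end{enumerate}
\end{theorem}

The second variant has no assumption on the input box. In particular, it applies when all four channels have full Kraus rank. Let $\psi^c=(\psi^c_0,\psi^c_1)$ denote a pair of unit vectors with inner product $c$.

\begin{theorem}\label{thm:assisted}
Let $\cN$ be any box and $\cM$ a regular box, and fix $c\in(0,1)$. If the simulator is given $o(n)$ copies of $\psi^c_\theta$ in addition to its $n$ calls, then the optimal rate of exact conversion equals the right-hand side of \eqref{eq:rate}.
\end{theorem}

We now turn to the evaluation of $\DA$. Let $V_\theta:A\to B\otimes E_\theta$ be minimal Stinespring isometries of $\cN_\theta$, let $d=\dim A$, and put
\begin{equation}\label{eq:envmaps}
\cN_{\theta\theta'}(Z):=\tr_B\big[V_\theta ZV_{\theta'}^*\big].
\end{equation}
In terms of Kraus operators, this is the matrix with entries $\tr[K^\theta_iZK^{\theta'*}_j]$. Let $\omega_k$ be the marginal on $A^{\otimes k}$ of the maximally mixed state on the symmetric subspace of $(A\otimes A)^{\otimes k}$. With $\|\cdot\|_p$ the Schatten norm, define
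\begin{equation}\label{eq:Gamma}
\Gamma_k:=\min_{\tr Z=1}\Big\|\cN_{00}^{\otimes k}(\omega_k)^{\frac{\alpha-z}{2z}}\ \cN_{01}^{\otimes k}(Z)\ \cN_{11}^{\otimes k}(\omega_k)^{\frac{1-\alpha-z}{2z}}\Big\|_{2z}.
\end{equation}
Here $Z$ ranges over all operators of unit trace on $A^{\otimes k}$, Hermitian or not. This is a convex problem, and for $z=1$ it is a least squares problem.

\begin{theorem}\label{thm:formula}
For every box $\cN$ there is a constant $C$ such that, for all $(\alpha,z)\in R$ and $k\geq1$, the quantity $D^{(k)}_{\alpha,z}(\cN):=-\frac{2z}{(1-\alpha)k}\log\Gamma_k$ satisfies
\begin{equation}
D^{(k)}_{\alpha,z}(\cN)\leq\DA(\cN)\leq D^{(k)}_{\alpha,z}(\cN)+\frac{Cz}{1-\alpha}\cdot\frac{\log(k+1)}k .
\end{equation}
For $\alpha=z=\frac12$ the first inequality is an equality already at $k=1$.
\end{theorem}

Proposition \ref{prop:sandwich} makes the constant explicit. Taking $k=1$, we see that $\DA(\cN)$ is finite if and only if the identity lies in the span of the products $K^{1*}_jK^0_i$. This condition does not depend on $(\alpha,z)$.

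Finally, some assumption on $\cM$ is needed in Theorem \ref{thm:rate}.

\begin{proposition}\label{prop:counter}
There are a non-parallel pair of qutrit states $\cN$ and a pair of qubit channels $\cM$ such that $\DA(\cN)\geq\DA(\cM)$ on $R$, but $r(\cN\to\cM)\leq\frac12$.
\end{proposition}

\section{Mathematical Background}\label{sec:bg}

\subsection{The Parameter Range}
Logarithms are natural unless indicated. The substitution
\begin{equation}
s=\frac12-\frac\alpha{2z},\qquad t=\frac12-\frac{1-\alpha}{2z}
\end{equation}
maps $R$ bijectively onto the square $[0,\frac12)^2$, and $\frac1{2z}=1-s-t$. We write $w=(s,t)$ and
\begin{equation}
\Phi_w(\rho,\sigma):=\big\|\rho^{\frac12-s}\sigma^{\frac12-t}\big\|_{2z},\qquad\text{so that}\quad D_{\alpha,z}=-\frac{2z}{1-\alpha}\log\Phi_w .
\end{equation}
This function is continuous and multiplicative under tensor products, and it equals $c$ on $\psi^c$. On $R$ the data-processing inequality (DPI) holds: $\Phi_w$ does not decrease when the same channel acts on both states. Equivalently, $\Phi_w^{2z}$ is jointly concave \cite{AD,Zhang}.

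For a box, let $\Phi_w(\cN)\in[0,1]$ be the largest number such that
\begin{equation}\label{eq:chain}
\Phi_w\big(\cN_0(\rho),\cN_1(\sigma)\big)\geq\Phi_w(\cN)\,\Phi_w(\rho,\sigma)
\end{equation}
for all states of the input and a reference. From now on we omit identity maps on other tensor factors. Then $\DA(\cN)=-\frac{2z}{1-\alpha}\log\Phi_w(\cN)$.

We also recall from \cite{CKR} that every permutation-invariant state $\rho$ on $A^{\otimes k}$ satisfies
\begin{equation}\label{eq:universal}
\rho\leq(k+1)^{d^2}\omega_k .
\end{equation}

\subsection{Gram Matrices and Jordan's Lemma}
We will repeatedly use the following elementary fact.
\begin{itemize}
\item[(G)] If operators $K_\theta:E_\theta\to H$ and $K'_\theta:E_\theta\to H'$ satisfy $K_\theta^*K_{\theta'}=K'^*_\theta K'_{\theta'}$ for all $\theta,\theta'\in\{0,1\}$, then, after enlarging $H'$, one isometry $U$ satisfies $UK_\theta=K'_\theta$ for both $\theta$.
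\end{itemize}

\begin{lemma}[cf.\ \cite{CJW,DFY}]\label{lem:seed}
Let $\cN$ be non-parallel. Then $\sup_w\Phi_w(\cN)<1$. For every $c\in(0,1)$, finitely many calls to $\cN$ suffice to prepare $\psi^c_\theta$ exactly.
\end{lemma}

\begin{proof}
Let $\rho,\sigma$ be outputs on a common input whose support projections satisfy $c_0:=\|PQ\|_\infty<1$. H\"older's inequality gives $\Phi_w(\cN)\leq\Phi_w(\rho,\sigma)\leq c_0$.

Choose $k$ with $c_0^k\leq c$. By Jordan's Lemma, $P^{\otimes k}$ and $Q^{\otimes k}$ are jointly block-diagonal, each with rank at most one in every block. Measuring the block either reveals $\theta$ or leaves one of two pure states with overlap $c'\leq c$. By (G), such a pair can be mapped to $\psi^c\otimes\psi^{c'/c}$.
\end{proof}

\section{Analyzing the Boxes}\label{sec:analysis}

Throughout this section, $w\in[0,\frac12)^2$ is fixed. For a box $\cN$, let $\lambda$ be the smallest eigenvalue of $\cN_{00}(1/d)\oplus\cN_{11}(1/d)$. It is positive because the dilations are minimal, and $\dim E_\theta\leq1/\lambda$.

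\subsection{Triples and Tests}
We write $G=(G_0,G_1,X)$ for the block matrix
$\left(\begin{smallmatrix}G_0&X\\X^*&G_1\end{smallmatrix}\right)$ on $E_0\oplus E_1$, and call $G$ \emph{positive} if this matrix is positive semidefinite. Tensor products are taken entry by entry, and they preserve positivity. We call $G$ a \emph{triple} if $(G_0,G_1,cX)$ is positive for some $c>0$. This is automatic when $G_0$ and $G_1$ are positive definite. For a triple we define
\begin{equation}
\Phi_w(G):=\big\|G_0^{-s}XG_1^{-t}\big\|_{2z},
\end{equation}
with inverses taken on the supports. A box acts on triples by
\[
\cN^c(G):=\big(\cN_{00}(G_0),\cN_{11}(G_1),\cN_{01}(X)\big).
\]

\begin{lemma}\label{lem:triples}
\begin{enumerate}[(a)]
\item Let $\Psi_\theta\in H\otimes E_\theta$ be purifications of states $\rho,\sigma$ on $H$. The blocks $\tr_H\kb{\Psi_\theta}{\Psi_{\theta'}}$ form a positive triple $G$ with $\Phi_w(G)=\Phi_w(\rho,\sigma)$. Every positive triple with $\tr G_0=\tr G_1=1$ arises in this way, and it determines $(\Psi_0,\Psi_1)$ up to a common isometry on $H$.
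\item $\Phi_w(\cN)$ is the largest $\gamma$ such that $\Phi_w(\cN^c(G))\geq\gamma\,\Phi_w(\tr_AG)$ for all triples $G$ on spaces of the form $(R_0\otimes A)\oplus(R_1\otimes A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\Psi_0\oplus\Psi_1$ is a purification of the block matrix $G$. This gives positivity, existence and uniqueness. In Schmidt bases, the matrix of $G_0^{-s}XG_1^{-t}$ is the complex conjugate of the matrix of $\rho^{\frac12-s}\sigma^{\frac12-t}$.

(b) Both sides scale in the same way when the three entries are rescaled. So we may assume that $G$ is positive with diagonal blocks of unit trace. By (a), it comes from purifications in $H\otimes A\otimes R_\theta$ of a pair of states on $H\otimes A$, and every pair occurs. Then $\tr_AG$ is the triple of this pair and $\cN^c(G)$ is the triple of the output pair. The inequality is therefore \eqref{eq:chain}.
\end{proof}

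A \emph{test} is a positive $T=(T_0,T_1,W)$ with $T_0,T_1\leq1$. Let $\Pt(G)$ be the least $\mu\geq0$ such that every test satisfies
\begin{equation}\label{eq:test}
|\tr W^*X|\leq\mu\,(\tr T_0G_0)^s(\tr T_1G_1)^t,
\end{equation}
where $0^0=1$.

\begin{lemma}\label{lem:holder}
Every triple satisfies $\Pt(G)\leq\Phi_w(G)$.
\end{lemma}

\begin{proof}
Positivity of a test means that $W=T_0^{1/2}YT_1^{1/2}$ for a contraction $Y$. By H\"older's inequality,
\[
|\tr W^*X|\leq\|G_0^sT_0^{1/2}\|_{1/s}\,\|T_1^{1/2}G_1^t\|_{1/t}\,\Phi_w(G).
\]
If $s=0$, the first factor is at most $1$. Otherwise $\frac1{2s}>1$, and the Araki--Lieb--Thirring inequality gives
\[
\tr\big(T_0^{1/2}G_0^{2s}T_0^{1/2}\big)^{\frac1{2s}}\leq\tr T_0^{\frac1{2s}}G_0\leq\tr T_0G_0 .
\]
The second factor is bounded in the same way.
\end{proof}

The next lemma approximates a triple from both sides by scalar components. A scalar component $(p,q,g)$ is the Gram matrix of two vectors, up to the scaling of $g$, so it corresponds to one block of a flat pair.

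\begin{lemma}\label{lem:flat}
Let $G_0,G_1$ be states whose eigenvalues all exceed $2^{-L}$, where $L\in\mathbb N$, and let $G=(G_0,G_1,X)$.
\begin{enumerate}[(a)]
\item There are $p,q\in\{1,2^{-1},\ldots,2^{1-L}\}$ and a test with
\[
\tr T_0G_0\leq p,\qquad\tr T_1G_1\leq q,\qquad\tr W^*X\geq\frac{\Phi_w(G)}{2L^3}\,p^sq^t .
\]
In particular, $\Phi_w(G)\leq2L^3\,\Pt(G)$.
\item There is a decomposition $G=\sum_\kappa(p_\kappa\tau_{0,\kappa},\,q_\kappa\tau_{1,\kappa},\,g_\kappa Y_\kappa)$ with at most $L^3+1$ terms, where the $\tau_{\theta,\kappa}$ are states, each $(\tau_{0,\kappa},\tau_{1,\kappa},Y_\kappa)$ is positive, and
\[
p_\kappa,q_\kappa\geq\frac{2^{-L}}{2L^3},\qquad0\leq g_\kappa\leq4L^3\,\Phi_w(G)\,p_\kappa^sq_\kappa^t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $X\neq0$. For $1\leq i,j\leq L$, let $P_i$ be the spectral projection of $G_0$ for $(2^{-i},2^{1-i}]$, and define $Q_j$ likewise for $G_1$. Take a singular value decomposition $P_iXQ_j=\sum_l\xi_l\kb{e_l}{f_l}$ with $\xi_1\geq\xi_2\geq\cdots$. Its rank is less than $2^L$. For $\kappa=(i,j,h)$ with $0\leq h<L$, let $X_\kappa$ be the part with $2^h\leq l<2^{h+1}$, and put
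\[
\beta_\kappa:=2^{is+jt}\,2^{h(1-s-t)}\,\xi_{2^h}.
\]
We have $\|G_0^{-s}X_\kappa G_1^{-t}\|_{2z}\leq\beta_\kappa$. We also have
$2^{h(1-s-t)}\xi_{2^h}\leq\|P_iXQ_j\|_{2z}\leq2^{(1-i)s+(1-j)t}\Phi_w(G)$. Since $X=\sum_\kappa X_\kappa$ and $s+t<1$, it follows that
\begin{equation}\label{eq:beta}
L^{-3}\,\Phi_w(G)\leq\max_\kappa\beta_\kappa\leq2\,\Phi_w(G).
\end{equation}

(a) For a maximizing $\kappa$, take $W=\sum_{l\leq2^h}\kb{e_l}{f_l}$, $T_0=WW^*$ and $T_1=W^*W$. The first two bounds hold with $p=\min\{1,2^{h+1-i}\}$ and $q=\min\{1,2^{h+1-j}\}$. Moreover $\tr W^*X\geq2^h\xi_{2^h}\geq\frac12\beta_\kappa p^sq^t$.

(b) For $X_\kappa\neq0$, let $d_\kappa\leq2^h$ be its rank. Let $\tau_{0,\kappa}$ and $\tau_{1,\kappa}$ be maximally mixed on the ranges of $X_\kappa$ and $X_\kappa^*$, and set
\[
p_\kappa=\frac{d_\kappa2^{-i}}{2L^3},\quad q_\kappa=\frac{d_\kappa2^{-j}}{2L^3},\quad g_\kappa=d_\kappa\|X_\kappa\|_\infty,\quad Y_\kappa=X_\kappa/g_\kappa .
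\]
Then $(\tau_{0,\kappa},\tau_{1,\kappa},Y_\kappa)$ is positive and $g_\kappa\leq2L^3\beta_\kappa p_\kappa^sq_\kappa^t$, so \eqref{eq:beta} gives the bound on $g_\kappa$. Each $p_\kappa\tau_{0,\kappa}$ is at most $G_0/(2L^3)$, so their sum is at most $G_0/2$. The same holds for $G_1$. One further term, with $g_\kappa=0$, $Y_\kappa=0$ and $p_\kappa,q_\kappa\geq\frac12$, completes the decomposition.
\end{proof}

\subsection{Evaluating the Amortized Relative Entropies}\label{sec:formula}
Call a triple on $A^{\otimes k}\oplus A^{\otimes k}$ \emph{normalized} if its three entries have unit trace. Let $\Theta_k$ be the infimum of $\Pt((\cN^c)^{\otimes k}(G))$ over normalized triples $G$. Put
\[
L_k:=\big\lfloor k\log_2(1/\lambda)+d^2\log_2(k+1)\big\rfloor+1 .
\]
Applying \eqref{eq:universal} to the maximally mixed state shows that the eigenvalues of $\cN_{\theta\theta}^{\otimes k}(\omega_k)$ exceed $2^{-L_k}$.

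\begin{proposition}\label{prop:sandwich}
For every box and every $k\geq1$,
\begin{equation}\label{eq:sandwich}
\Theta_k\leq\Phi_w(\cN)^k\leq\Gamma_k\leq2L_k^3(k+1)^{d^2}\,\Theta_k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{First inequality.} We claim that every triple $G$ on $(R_0\otimes A^{\otimes k})\oplus(R_1\otimes A^{\otimes k})$ satisfies
\begin{equation}\label{eq:conditioning}
\Pt\big((\cN^c)^{\otimes k}(G)\big)\geq\Theta_k\,\Pt(\tr_{A^{\otimes k}}G).
\end{equation}
Let $S=(S_0,S_1,Y)$ be a test on $R_0\oplus R_1$. Writing $S$ as a sum of positive rank-one matrices shows that $(\tr_{R_0}S_0G_0,\tr_{R_1}S_1G_1,\tr_{R_1}Y^*X)$ is a triple. Let $p,q,g$ be the traces of its entries, and suppose $g\neq0$. Then $p,q>0$, and dividing by these traces gives a normalized triple $G'$. For any test $T$, the three traces in \eqref{eq:test} for $S\otimes T$ on $(\cN^c)^{\otimes k}(G)$ are those for $T$ on $(\cN^c)^{\otimes k}(G')$, multiplied by $p,q,g$. So the left side of \eqref{eq:conditioning} is at least $\Theta_k|g|p^{-s}q^{-t}$. This proves the claim.

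Now let $G$ be a triple as in Lemma \ref{lem:triples}(b), with diagonal blocks of unit trace. Apply \eqref{eq:conditioning} to $G^{\otimes k\ell}$, one group of $k$ copies at a time. With Lemma \ref{lem:holder}, this gives
\[
\Phi_w(\cN^c(G))^{k\ell}\geq\Theta_k^\ell\,\Pt\big((\tr_AG)^{\otimes k\ell}\big)\geq\frac{\Theta_k^\ell\,\Phi_w(\tr_AG)^{k\ell}}{O(\ell^3)} .
\]
The last step is Lemma \ref{lem:flat}(a), applied on the supports. Taking $\ell$-th roots and letting $\ell\to\infty$, we obtain $\Phi_w(\cN)\geq\Theta_k^{1/k}$ from Lemma \ref{lem:triples}(b).

\emph{Second inequality.} Apply Lemma \ref{lem:triples}(b) to $(\omega_k,\omega_k,Z)$, once for each of the $k$ inputs.

\emph{Third inequality.} Let $\mu>\Theta_k$, and take a normalized triple $(\rho_0,\rho_1,Z)$ whose output satisfies \eqref{eq:test} for all tests. The function $p^sq^t$ is concave, so this remains true after averaging the triple over permutations. By \eqref{eq:universal}, the output of $(\omega_k,\omega_k,Z)$ then satisfies \eqref{eq:test} with the constant $(k+1)^{d^2}\mu$. Lemma \ref{lem:flat}(a) gives $\Gamma_k\leq2L_k^3(k+1)^{d^2}\mu$.
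\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Take logarithms in \eqref{eq:sandwich}. For $\alpha=z=\frac12$ we have $w=0$, and both $\Phi_w(G)$ and $\Pt(G)$ equal $\|X\|_1$. Hence $\Theta_1=\Gamma_1$ in this case.
\end{proof}

\subsection{Extracting Flat States from the Input Box}

\begin{proposition}\label{prop:input}
For every box $\cN$ and $k\geq1$ there are numbers $J,C\geq1$, independent of $w$ and with $J$ polynomially bounded in $k$, with the following property. There are probability vectors $(p_\kappa),(q_\kappa)$ with at most $J$ entries, all at least $1/C$, and numbers
\begin{equation}\label{eq:input}
0\leq g_\kappa\leq J\,\Phi_w(\cN)^k\,p_\kappa^sq_\kappa^t
\end{equation}
such that, for some $c_w\in(0,1)$, one copy of $\psi^{c_w}_\theta$ and $k$ calls to $\cN_\theta$ can be converted into
\[
\sum_\kappa\kb\kappa\kappa\otimes\kb{\phi_{\theta,\kappa}}{\phi_{\theta,\kappa}} .
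\]
Here $\phi_{0,\kappa},\phi_{1,\kappa}$ are vectors with Gram matrix $(p_\kappa,q_\kappa,c_wg_\kappa)$, and the conversion does not depend on $\theta$.
\end{proposition}

\begin{proof}
Let $Z$ attain the minimum in \eqref{eq:Gamma}. Decompose $G=(\cN^c)^{\otimes k}(\omega_k,\omega_k,Z)$ by Lemma \ref{lem:flat}(b) with $L=L_k$. The stated bounds follow from that lemma and \eqref{eq:sandwich}. Choose $c_w$ so small that $(\omega_k,\omega_k,c_wZ)$ and all $(p_\kappa,q_\kappa,c_wg_\kappa)$ are positive.

By Lemma \ref{lem:triples}(a), $(\omega_k,\omega_k,c_wZ)$ is the triple of two unit vectors in $H\otimes A^{\otimes k}$. Their inner product is $c_w$, so we can prepare them from $\psi^{c_w}$. Sending $A^{\otimes k}$ through the box gives a pair of states whose purifications have the triple $(G_0,G_1,c_wX)$.

Choose unit vectors $\chi_{\theta,\kappa}\in F\otimes E_\theta^{\otimes k}$ with triple $(\tau_{0,\kappa},\tau_{1,\kappa},Y_\kappa)$. The vectors $\sum_\kappa|\kappa\rangle\otimes\phi_{\theta,\kappa}\otimes|\kappa\rangle\otimes\chi_{\theta,\kappa}$ also have the triple $(G_0,G_1,c_wX)$. We can therefore reach them by an isometry that does not act on the environments. Discarding the second copy of $\kappa$ and the system $F$ finishes the conversion.
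\end{proof}

\subsection{Decomposing the Output Box}\label{sec:output}

We first justify the examples of regular channels given in the Introduction.

\begin{lemma}\label{lem:regular}
A channel is regular if $\dim A=1$ or $\dim E=1$. It is also regular if there is a unit vector $\phi$ such that the span of its Kraus operators contains $\kb\phi a$ for all $a\in A$.
\end{lemma}

\begin{proof}
In the first two cases the range of $\Lambda$ is $\mathbb C1$, and we take $\cR(Y)=(\tr Y/\dim A)1$. In the third case there is a linear map $S:A\to E$ with $(1\otimes\langle Sa|)V=\kb\phi a$. Then $\Lambda(S\kb aaS^*)=\kb aa$, so $\cR(Y)=SYS^*$ satisfies \eqref{eq:regular}.
\end{proof}

From now on, $A,B,E_\theta,V_\theta,d$ and $\lambda$ refer to the box $\cM$. The Hilbert--Schmidt adjoint of $\cM_{\theta\theta'}$ is $\cM^\dagger_{\theta\theta'}(Y)=V_\theta^*(1\otimes Y)V_{\theta'}$. Consider operators $Y^{(j)}:E_{\theta'}^{\otimes j}\to E_\theta^{\otimes j}$, where $Y^{(0)}$ is a number. We say that $Y^{(j_1)}$ \emph{extends} $Y^{(j_0)}$ if there are intermediate operators with
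\begin{equation}\label{eq:extends}
\cM^\dagger_{\theta\theta'}(Y^{(j)})=Y^{(j-1)}\otimes1_A\qquad(j_0<j\leq j_1),
\end{equation}
where $\cM^\dagger_{\theta\theta'}$ acts on the last factor. This relation is linear. If $Y'$ extends the number $1$, then $Y\otimes Y'$ extends $Y$. For $\theta=\theta'$, the identity operator extends $1$.

\begin{proposition}\label{prop:output}
Let $\cM$ be regular with $\Phi_w(\cM)>0$. For every $k\geq1$ there are numbers $J,C\geq1$ and a set $\mathcal B$ with $|\mathcal B|\leq J$, independent of $w$ and with $J$ polynomially bounded in $k$, with the following property. For $b\in\mathcal B$ there are tests $(T_{0,b},T_{1,b},W_b)$ on $E_0^{\otimes k}\oplus E_1^{\otimes k}$, numbers $p'_b,q'_b\in[1/C,1]$, and numbers
\begin{equation}\label{eq:output}
g'_b\geq J^{-1}\,\Phi_w(\cM)^k\,(p'_b)^s(q'_b)^t
\end{equation}
such that
\begin{enumerate}[(a)]
\item $\sum_bW_b/g'_b$ extends $1$;
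\item there are operators $\hat T_{\theta,b}$ with $T_{\theta,b}\leq\hat T_{\theta,b}\leq C$ such that $\hat T_{0,b}$ extends $p'_b$ and $\hat T_{1,b}$ extends $q'_b$.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{$\theta\theta'$-sequence} consists of operators $Z_j:E_{\theta'}^{\otimes(j-1)}\otimes A\to E_\theta^{\otimes(j-1)}\otimes A$, $1\leq j\leq k$, with
\begin{equation}\label{eq:sequence}
\tr Z_1=1,\qquad\tr_AZ_{j+1}=\cM_{\theta\theta'}(Z_j).
\end{equation}
Its \emph{output} is $\cM_{\theta\theta'}(Z_k)$. Let $\cS_\theta$ be the set of outputs of positive semidefinite $\theta\theta$-sequences. It is a compact convex set of states. It contains $G^\circ_\theta:=\cM_{\theta\theta}(1/d)^{\otimes k}$, the output of the positive definite sequence $Z_j^\circ=\cM_{\theta\theta}(1/d)^{\otimes(j-1)}\otimes1/d$. Let $\cX$ be the set of outputs of all $01$-sequences. It is a non-empty complex affine space. Applying Lemma \ref{lem:triples}(b) for $j=1,\ldots,k$ gives
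\begin{equation}\label{eq:seqbound}
\Phi_w(G_0,G_1,X)\geq\Phi_w(\cM)^k
\end{equation}
whenever $X\in\cX$ and $G_0,G_1$ are outputs of positive definite sequences.

Put $L=\lfloor k\log_2(1/\lambda)\rfloor+2$. Let $\mathcal B$ be the set of the $L^2$ pairs $b=(p'_b,q'_b)$ with entries in $\{1,2^{-1},\ldots,2^{1-L}\}$, and let
\[
g'_b:=\Phi_w(\cM)^k(p'_b)^s(q'_b)^t/(10L^5).
\]
Let $\mathcal T_b$ be the compact convex set of tests with $\tr T_0G_0\leq p'_b$ and $\tr T_1G_1\leq q'_b$ for all $G_\theta\in\cS_\theta$. Then $h_b(X):=\max_{T\in\mathcal T_b}\operatorname{Re}\tr W^*X$ is a seminorm.

We claim that every $X\in\cX$ satisfies $h_b(X)\geq g'_b$ for some $b$. Any test lies in $\mathcal T_b$ after division by the maximum of $1+\tr T_0G_0/p'_b+\tr T_1G_1/q'_b$ over $\cS_0\times\cS_1$. By the minimax theorem, there are therefore $G_{\theta,b}\in\cS_\theta$ such that all tests satisfy
\begin{equation}\label{eq:minimax}
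\operatorname{Re}\tr W^*X\leq h_b(X)\Big(1+\frac{\tr T_0G_{0,b}}{p'_b}+\frac{\tr T_1G_{1,b}}{q'_b}\Big).
\end{equation}
Set $G_\theta=\frac12G_\theta^\circ+\frac1{2L^2}\sum_bG_{\theta,b}$. These are outputs of positive definite sequences, and their eigenvalues exceed $2^{-L}$. Lemma \ref{lem:flat}(a) and \eqref{eq:seqbound} give an index $b$ and a test with $\tr T_0G_0\leq p'_b$, $\tr T_1G_1\leq q'_b$ and $\tr W^*X\geq5L^2g'_b$. For this test the bracket in \eqref{eq:minimax} is at most $1+4L^2\leq5L^2$. This proves the claim.

(a) The seminorm $h=\sum_bh_b/g'_b$ is at least $1$ on $\cX$. In particular $0\notin\cX$, so some linear functional on the span of $\cX$ equals $1$ on $\cX$, and it is dominated by $h$. By the Hahn--Banach theorem, it extends to a functional $X\mapsto\tr W^*X$ dominated by $h$ everywhere. Now $h$ is the support function of the compact convex set of sums $\sum_bW_b/g'_b$ formed from tests in $\mathcal T_b$. Hence $W$ is such a sum, and this defines our tests.

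The function $\tr[W^*\cM_{01}(Z_k)]-1$ vanishes on the solutions of \eqref{eq:sequence}, so it is a linear combination of these equations. That is, there are $Y^{(0)},\ldots,Y^{(k-1)}$ such that, identically in $Z_1,\ldots,Z_k$,
\[
\tr[W^*\cM_{01}(Z_k)]-1=\overline{Y^{(0)}}(\tr Z_1-1)+\sum_{j=1}^{k-1}\tr\big[Y^{(j)*}\big(\tr_AZ_{j+1}-\cM_{01}(Z_j)\big)\big].
\]
Comparing coefficients gives \eqref{eq:extends} with $Y^{(0)}=1$ and $Y^{(k)}=W$.

(b) We treat $\theta=0$. The maximum of $\tr T_{0,b}G_0$ over $\cS_0$ is a strictly feasible semidefinite program in the $Z_j$, with value at most $p'_b$. By strong duality, there are Hermitian $Y^{(j)}$ with $Y^{(0)}=p'_b$, $Y^{(k)}=T_{0,b}$ and
\[
\Delta_j:=Y^{(j-1)}\otimes1_A-\cM_{00}^\dagger(Y^{(j)})\geq0 .
\]
Backward induction shows $Y^{(j)}\geq0$. Pairing these inequalities with the $Z_j^\circ$ gives $\tr[Y^{(j)}\cM_{00}(1/d)^{\otimes j}]\leq1$, so $Y^{(j)}\leq\lambda^{-k}$ and $\Delta_j\leq\lambda^{-k}$.

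Since $\cM_{00}^\dagger$ is unital, $\Delta_j$ lies in its range. By \eqref{eq:regular}, the operator $S_j:=\cR(\Delta_j)\geq0$ satisfies $\cM_{00}^\dagger(S_j)=\Delta_j$. Hence the operators $Y^{(j)}+\sum_{i\leq j}S_i\otimes1$ satisfy \eqref{eq:extends}. Let $\hat T_{0,b}$ be the one with $j=k$. It dominates $T_{0,b}$, and its norm is at most $1+k\lambda^{-k}\|\cR(1)\|_\infty$.
\end{proof}

\section{Deriving the Main Results}\label{sec:proofs}

\subsection{Describing a Simulator}
Consider a branch of a simulator, specified by its measurement outcomes, after it has answered $j$ inputs. Suppose that, for each $\theta$, this branch maps the $j$ inputs to the $j$ outputs and the memory $H$ by the single Kraus operator
\begin{equation}\label{eq:config}
(1_{B^{\otimes j}}\otimes K_\theta)V_\theta^{\otimes j},\qquad K_\theta:E_\theta^{\otimes j}\to H .
\end{equation}
We then call the Gram matrix $L=(L^0,L^1,L^\times):=(K_0^*K_0,K_1^*K_1,K_0^*K_1)$ the \emph{configuration} of the branch. A simulator that starts with $\psi^c_\theta$ has configuration $(1,1,c)$.

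\begin{lemma}\label{lem:moves}
In a branch with configuration $L$, each of the following can be done by an operation independent of $\theta$.
\begin{enumerate}[(a)]
\item If $L=\sum_bL_b$ with all $L_b$ positive, make a measurement whose outcome $b$ has configuration $L_b$.
\item If $c\in(0,1)$ and $(L^0,L^1,L^\times/c)$ is positive, reach this configuration together with a separate register in the state $\psi^c_\theta$.
\item If $L'$ is positive on $E_0^{\otimes(j+k)}\oplus E_1^{\otimes(j+k)}$ and its three entries extend those of $L$, answer $k$ further inputs one after another and reach $L'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every positive block matrix is a Gram matrix, so in each case we may apply (G). In (a) we map $K_\theta$ to $\sum_b|b\rangle\otimes K_{\theta,b}$ and measure $b$. In (b) we map it to $K'_\theta\otimes\psi^c_\theta$.

In (c), the left side of \eqref{eq:extends}, as a block matrix, is a compression by $V_0\oplus V_1$. So all intermediate block matrices are positive, and it suffices to treat $k=1$. Then \eqref{eq:extends} says that $K_\theta\otimes1_A$ and $(1_B\otimes K'_\theta)(1\otimes V_\theta)$ have the same Gram matrix. The resulting isometry maps the memory and the new input to the new output and the new memory.
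\end{proof}

\subsection{Catalytic Simulation}

\begin{proposition}\label{prop:catalytic}
Let $\cN$ be any box and $\cM$ a regular box. Suppose that there are $\delta>0$ and a rational $r>0$ such that, for all $w\in[0,\frac12)^2$,
\begin{equation}\label{eq:gap}
\Phi_w(\cM)>0\quad\text{and}\quad\Phi_w(\cN)\leq e^{-\delta}\,\Phi_w(\cM)^r .
\end{equation}
Then, for some $n\geq1$ and $c\in(0,1)$, a simulator that starts with $\psi^c_\theta$ can simulate $rn$ calls to $\cM$ exactly with $n$ calls to $\cN$, and return $\psi^c_\theta$.
\end{proposition}

\begin{proof}
\emph{Step 1: the length of a round.} Apply Proposition \ref{prop:input} with $k=n_0$ and Proposition \ref{prop:output} with $k=m_0:=rn_0\in\mathbb N$, using common constants $J$ and $C$. Since $J$ is polynomially bounded, we can fix $n_0$ so that $J^2e^{-\delta n_0}\leq1/(2J^2)$. By \eqref{eq:input}, \eqref{eq:output} and \eqref{eq:gap}, the data belonging to any $w=(s,t)$ then satisfy
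\begin{equation}\label{eq:round}
\frac{g_\kappa}{g'_b}\leq\frac1{2J^2}\Big(\frac{p_\kappa}{p'_b}\Big)^s\Big(\frac{q_\kappa}{q'_b}\Big)^t\qquad\text{for all }\kappa,b .
\end{equation}
The simulator will run for $\ell$ rounds, with $\ell$ chosen in Step 5. In each round it makes $n_0$ calls and answers $m_0$ inputs.

\emph{Step 2: the choice of $w$.} A \emph{record} is a sequence $\pi=(\kappa_1,b_1,\ldots,\kappa_i,b_i)$ with $i\leq\ell$. It is \emph{complete} if $i=\ell$. The label $\kappa_i$ is taken from Proposition \ref{prop:input} at a parameter $w_i$ determined by the preceding labels as follows. Let $\eta=\ell^{-1/2}$ and
\[
\varphi(x):=\frac12\int_0^{\max\{x,0\}}(1-e^{-\eta y})\,dy .
\]
Start from $x_0=y_0=0$, and put $w_i=(s_i,t_i):=(\varphi'(x_{i-1}),\varphi'(y_{i-1}))\in[0,\frac12)^2$. Write $p_i,q_i,g_i$ for the data of $\kappa_i$ at $w_i$, and $p'_i,q'_i,g'_i,T_{\theta,i},\hat T_{\theta,i},W_i$ for those of $b_i$. With $u_i=\log(p'_i/p_i)$ and $v_i=\log(q'_i/q_i)$, update
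\begin{equation}\label{eq:update}
x_i=\max\{x_{i-1}+u_i,0\},\qquad y_i=\max\{y_{i-1}+v_i,0\}.
\end{equation}
There are at most $J^{2\ell}$ complete records.

The function $\varphi'$ has Lipschitz constant $\eta/2$, and $|u_i|\leq\log C$. Hence
\[
\varphi(x_i)=\varphi(x_{i-1}+u_i)\leq\varphi(x_{i-1})+s_iu_i+\tfrac\eta4(\log C)^2 .
\]
Summing over $i$ and using $\varphi(x)\geq\frac x2-\frac1{2\eta}$, we find $\sum_is_iu_i\geq\frac12(x_\ell-C'\sqrt\ell)$, where $C'=1+(\log C)^2$. The same holds for $\sum_it_iv_i$ and $y_\ell$. By \eqref{eq:round}, every complete record therefore satisfies
\begin{equation}\label{eq:path}
\prod_{i=1}^\ell\frac{g_i}{g'_i}\leq(2J^2)^{-\ell}\,e^{C'\sqrt\ell}\,e^{-(x_\ell+y_\ell)/2}.
\end{equation}

\emph{Step 3: the off-diagonal block.} To each record $\pi$ with $i$ rounds we will assign a block matrix $(L^0_\pi,L^1_\pi,L^\times_\pi)$ on $E_0^{\otimes im_0}\oplus E_1^{\otimes im_0}$. It equals $(1,1,1)$ for the empty record. For every incomplete $\pi$ and every next label $\kappa$, we require that
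\begin{equation}\label{eq:plan}
\sum_bL^0_{\pi\kappa b},\quad\sum_bL^1_{\pi\kappa b},\quad\sum_bL^\times_{\pi\kappa b}\qquad\text{extend}\qquad p_\kappa L^0_\pi,\quad q_\kappa L^1_\pi,\quad g_\kappa L^\times_\pi,
\end{equation}
respectively. For the off-diagonal block we take
\[
L^\times_\pi:=\bigotimes_{j=1}^i\frac{g_j}{g'_j}\,W_j .
\]
This satisfies \eqref{eq:plan} by Proposition \ref{prop:output}(a).

\emph{Step 4: the diagonal blocks.} We construct positive definite operators $L^0_\pi$ that satisfy \eqref{eq:plan} and, on complete records,
\begin{equation}\label{eq:diagonal}
\sum_\pi L^0_\pi=1,\qquad L^0_\pi\geq\frac{e^{-x_\ell}}{4C\ell J^{2\ell}}\ T_{0,1}\otimes\cdots\otimes T_{0,\ell}.
\end{equation}
The construction of $L^1_\pi$ is the same, with $q,y,T_1$ in place of $p,x,T_0$.

First fix one complete record $\pi^\circ=(\kappa_1,b_1,\ldots,\kappa_\ell,b_\ell)$. In this step, indexed data refer to $\pi^\circ$, and we drop the subscript $0$ from $T$ and $\hat T$. Put
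\[
a_i=\frac{e^{-x_i}}{2C\ell},\qquad\mu_i=\frac12-C(a_1+\cdots+a_i),\qquad f_i=\frac{a_i}{a_{i-1}p_i}.
\]
Then $a_0\leq\frac12$ and $\mu_i\geq\frac{\ell-i}{2\ell}$. Moreover $f_ip'_i\leq1$ by \eqref{eq:update}.

Consider a process with three modes, called \emph{active}, \emph{reserve} and \emph{idle}, which have initial probabilities $a_0$, $\frac12$ and $\frac12-a_0$. In round $i$ it draws $\kappa$ with the probability $p_\kappa$ prescribed by its current record, appends $(\kappa,b_i)$ to the record, and then either keeps its mode or becomes idle. Each transition carries an operator on $E_0^{\otimes m_0}$:
\[
\begin{array}{l|c|c}
\text{case}&\text{operator for keeping the mode}&\text{sum of the two operators}\\\hline
\text{active and }\kappa=\kappa_i&f_iT_i&1+f_i(\hat T_i-p'_i1)\\[2pt]
\text{reserve}&\frac{\mu_i}{\mu_{i-1}}T_i&1-\frac{a_i}{\mu_{i-1}}(\hat T_i-p'_i1)
\end{array}
\]
In all other cases the next mode is idle and the operator is $1$.

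All these operators are positive semidefinite. In the first row this follows from $\hat T_i\geq T_i$ and $f_ip'_i\leq1$. In the second row the sum is at least $1-Ca_i/\mu_{i-1}=\mu_i/\mu_{i-1}$, while $T_i\leq1$. In every case the sum extends $1$, because $\hat T_i-p'_i1$ extends $0$.

Assign to each history of the process the product of its initial probability, its probabilities $p_\kappa$, and the tensor product of its operators. Let $Y_\pi$ be the sum over all histories with record $\pi$. By the preceding paragraph, the $Y_\pi$ are positive semidefinite and satisfy the first condition in \eqref{eq:plan}.

After $i$ rounds, the active histories have total $a_iT_1\otimes\cdots\otimes T_i$, and their record is an initial segment of $\pi^\circ$. The reserve histories have total $\mu_iT_1\otimes\cdots\otimes T_i$. In round $i$, the two rows of the table thus change the total over all histories by
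\[
\pm\,a_i\,T_1\otimes\cdots\otimes T_{i-1}\otimes(\hat T_i-p'_i1).
\]
These changes cancel. Hence the $Y_\pi$ of the complete records sum to $1$, and $Y_{\pi^\circ}\geq a_\ell T_1\otimes\cdots\otimes T_\ell$.

Let $\bar Y_\pi$ be the uniform average of $Y_\pi$ over all choices of $\pi^\circ$. Let $P(\pi)>0$ be the probability of $\pi$ when each $\kappa$ is drawn with probability $p_\kappa$ and each $b$ uniformly. Then $L^0_\pi:=\frac12\bar Y_\pi+\frac12P(\pi)1$ has all the required properties.

\emph{Step 5: positivity at the end.} Fix $\ell$ so large that $2^{-\ell}e^{C'\sqrt\ell}\leq1/(4C\ell)$, and consider a complete record. The tensor product of its $\ell$ tests is positive. By \eqref{eq:path}, the coefficient of $\bigotimes_iW_i$ in $L^\times_\pi$ is at most the geometric mean of the coefficients in \eqref{eq:diagonal} for $L^0_\pi$ and $L^1_\pi$. Therefore
\begin{equation}\label{eq:final}
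(L^0_\pi,L^1_\pi,L^\times_\pi)\ \text{is positive for every complete record }\pi .
\end{equation}

\emph{Step 6: the protocol.} Write $L_\pi(c)=(L^0_\pi,L^1_\pi,cL^\times_\pi)$. There are finitely many records, and their diagonal blocks are positive definite. So we can choose $c\in(0,1)$ such that all $L_\pi(c)$ and $L_\pi(c/c_w)$ are positive, where $w$ ranges over the finitely many parameters that occur.

The simulator starts in the configuration $L_\emptyset(c)$. Suppose that it holds the record $\pi$ and is in the configuration $L_\pi(c)$. Let $w$ be the next parameter.
\begin{enumerate}[1.]
\item It splits off $\psi^{c_w}_\theta$ by Lemma \ref{lem:moves}(b).
\item It applies Proposition \ref{prop:input}, reads $\kappa$, and adds $\phi_{\theta,\kappa}$ to its memory. The configuration is now $(p_\kappa L^0_\pi,q_\kappa L^1_\pi,cg_\kappa L^\times_\pi)$.
\item By \eqref{eq:plan} and Lemma \ref{lem:moves}(c), it answers $m_0$ inputs and reaches $\sum_bL_{\pi\kappa b}(c)$.
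\item It measures $b$ by Lemma \ref{lem:moves}(a) and reaches $L_{\pi\kappa b}(c)$.
\end{enumerate}
After $\ell$ rounds, \eqref{eq:final} and Lemma \ref{lem:moves}(b) allow it to split off $\psi^c_\theta$. It then discards the record and the rest of its memory. Since $\sum_\pi L^\theta_\pi=1$, summing \eqref{eq:config} over the records and tracing out the memory amounts to tracing out $E_\theta^{\otimes\ell m_0}$. So the circuit acts exactly as $\ell m_0$ independent uses of $\cM_\theta$, and it has made $n=\ell n_0$ calls.
\end{proof}

\subsection{Optimal Conversion Rate}

Denote the right-hand side of \eqref{eq:rate} by $r^*$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Suppose that a circuit with $n$ calls to $\cN$ implements $\cM_\theta^{\otimes m}$. For later use, allow it $a\geq0$ copies of $\psi^c_\theta$. Feed it $\rho^{\otimes m}$ or $\sigma^{\otimes m}$, where $\rho,\sigma$ are states of the input of $\cM$ and a reference. The DPI and \eqref{eq:chain} give
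\[
\Phi_w\big(\cM_0(\rho),\cM_1(\sigma)\big)^m\geq c^a\,\Phi_w(\cN)^n\,\Phi_w(\rho,\sigma)^m .
\]
Optimizing over $\rho$ and $\sigma$, we obtain
\begin{equation}\label{eq:converse}
\Phi_w(\cM)^m\geq c^a\,\Phi_w(\cN)^n .
\end{equation}
With $a=0$, this shows that the rate is at most $r^*$, even if all inputs arrive at once.

For achievability, suppose first that $\Phi_w(\cN)=0$ for some $w$. Lemma \ref{lem:seed} and Proposition \ref{prop:input} then produce two orthogonal states from finitely many calls, as in \cite{DFY}. The simulator learns $\theta$, and the rate is infinite.

Otherwise, let $0<r<r_1<r^*$ with $r$ rational. Then $0<\Phi_w(\cN)\leq\Phi_w(\cM)^{r_1}$ for all $w$. With $c_0=\sup_w\Phi_w(\cN)<1$ from Lemma \ref{lem:seed}, we get
\[
\Phi_w(\cN)\leq c_0^{1-r/r_1}\,\Phi_w(\cM)^r .
\]
So Proposition \ref{prop:catalytic} applies. We prepare its catalyst once, by Lemma \ref{lem:seed}, and then repeat its protocol. In this way $n$ calls to $\cN$ simulate $rn-O(1)$ calls to $\cM$. Letting $r$ increase to $r^*$ completes the proof.
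\end{proof}

\subsection{Asymptotic and Assisted Majorization}

\begin{proof}[Proof of Theorem \ref{thm:asymptotic}]
(i) $\Rightarrow$ (ii): For $\varepsilon\in(0,1)$, let $\cM^\varepsilon_\theta=(1-\varepsilon)\cM_\theta+\varepsilon\mathcal D$, where $\mathcal D$ is the completely depolarizing channel. This box is regular by Lemma \ref{lem:regular}. Joint concavity and the DPI for $\mathcal D$ give
\[
\Phi_w(\cM^\varepsilon)^{2z}\geq(1-\varepsilon)\Phi_w(\cM)^{2z}+\varepsilon\geq\Phi_w(\cM)^{2z(1-\varepsilon)} .
\]
Thus $\DA(\cM^\varepsilon)\leq(1-\varepsilon)\DA(\cN)$ on $R$. Theorem \ref{thm:rate} now gives $r(\cN\to\cM^\varepsilon)\geq1/(1-\varepsilon)>1$.

(ii) $\Rightarrow$ (i): By \eqref{eq:converse}, every pair of input states satisfies
$\Phi_w(\cM^\varepsilon_0(\rho),\cM^\varepsilon_1(\sigma))\geq\Phi_w(\cN)\Phi_w(\rho,\sigma)$. Letting $\varepsilon\to0$ for each fixed pair gives $\Phi_w(\cM)\geq\Phi_w(\cN)$.
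\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:assisted}]
The upper bound is \eqref{eq:converse} with $a=o(n)$. For the lower bound, consider the box that applies $\cN_\theta^{\otimes k}$ and appends $\psi^c_\theta$. It is non-parallel, and product inputs show that its amortized relative entropies are at least $k\DA(\cN)$. Let $r<r^*$. By Theorem \ref{thm:rate}, for every $k$ and all sufficiently large $n$, we can simulate $\lfloor rn\rfloor$ calls to $\cM$ with $n$ calls to $\cN$ and at most $n/k$ copies of $\psi^c_\theta$. Now let $k$ grow sufficiently slowly with $n$.
\end{proof}

\subsection{Necessity of an Assumption on the Output Box}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\gamma=\frac1{16}$. Let $\cM_0$ be the amplitude damping channel with Kraus operators $\kb00+\sqrt{1-\gamma}\kb11$ and $\sqrt\gamma\kb01$. Let $\cM_1$ have the Kraus operators $\kb00$ and $\kb01$. Let $\cN$ be the pair
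\[
\rho=\gamma\kb00+(1-\gamma)\kb22,\qquad\sigma=\kb\phi\phi,\qquad\phi=\tfrac12|0\rangle+\tfrac{\sqrt3}2|1\rangle .
\]
It is non-parallel, and $\Phi_w(\cN)=\frac12\gamma^{\frac12-s}$.

Let $(G_0,G_1,X)$ be the image under $\cM^c$ of a normalized triple $(\rho_0,\rho_1,Z)$. The diagonal entries of $X$ are $Z_{00}$ and $\sqrt\gamma Z_{11}$, and the second diagonal entry of $G_0$ is at most $\gamma$. One of $Z_{00},Z_{11}$ has modulus at least $\frac12$. The two tests in which $T_0=T_1=W$ is a diagonal matrix unit therefore show that $\Theta_1\geq\frac12\gamma^{\frac12-s}$. By \eqref{eq:sandwich}, $\Phi_w(\cM)\geq\Phi_w(\cN)$ for all $w$.

On the other hand, a simulator is a channel $\mathcal C$ with $\mathcal C(\rho^{\otimes n}\otimes\cdot)=\cM_0^{\otimes m}$ and $\mathcal C(\sigma^{\otimes n}\otimes\cdot)=\cM_1^{\otimes m}$. The products $K_i^*K_j$ of the Kraus operators of $\cM_0$ are linearly independent, and so are those of $\cM_0^{\otimes m}$. By Choi's criterion \cite{Choi}, $\cM_0^{\otimes m}$ is an extreme point of the set of channels. Since $\rho^{\otimes n}\geq\gamma^n\kb00^{\otimes n}$, it follows that $\mathcal C(\kb00^{\otimes n}\otimes\cdot)=\cM_0^{\otimes m}$.

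Now feed in $|1\rangle^{\otimes m}$ and apply the DPI at $w=0$ to the programs $|0\rangle^{\otimes n}$ and $\phi^{\otimes n}$. This gives $\gamma^{m/2}\geq2^{-n}$, that is, $m\leq n/2$.
\end{proof}

\section{Discussion}

In \cite{VTH}, flat states are the class on which the conversion problem is solved. Here they appear as the intermediate resource in a conversion between general channels, and the parameters $\alpha$ and $z$ become part of the protocol. The four corners of the closed square $[0,\frac12]^2$ correspond to the four terms of the condition
\[
\frac g{g'}\leq\min\Big\{1,\frac p{p'}\Big\}^{1/2}\min\Big\{1,\frac q{q'}\Big\}^{1/2},
\]
under which a single component $(p,q,g)$ can be matched with a test of size $(p',q',g')$. The simulator moves within the square so as to meet this condition along every record.

Two cases of exact, unassisted conversion remain open. The first is that of input boxes that are not non-parallel. Already for probability distributions, orders $\alpha>1$ then give further constraints \cite{MPST}. Theorem \ref{thm:assisted} shows that, for regular outputs, a sublinear supply of pure states removes all further constraints on the rate. The second is that of output boxes that are not regular, where Proposition \ref{prop:counter} shows that other monotones exist. Regularity enters our proof only in Proposition \ref{prop:output}(b). This suggests looking for these monotones among optimizations over Hermitian inputs that are not positive but have a positive image under the complementary channel.

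\end{document}
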